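# The Ergodic Theorem for Locally Stationary Processes and the Limits of Nonparametric Estimation under Local Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what holds almost surely for a locally stationary process whose stationary approximations $X_i(u)$ are only assumed to be ergodic. Under the condition $\mathbb E|X_0(u)-X_0(v)|^p\le C|u-v|^\gamma$, Birkhoff's theorem extends to all averages $n^{-1}\sum_{i\le n}X_i(i/n)$ if and only if $\gamma>\max(1/2,2-p)$ or $p=\gamma=1$. The proof rests on a maximal inequality of Kakeya type. We apply the method to time-varying nonlinear autoregressions with ARCH errors (tvNAR) and to regression models. The mean and the volatility can be estimated uniformly and almost surely, with the classical rate outside a set of times of vanishing measure. At a prescribed time, no estimator of the mean has any rate. For general locally ergodic arrays, the local density admits no strongly consistent estimator, even at one point. It admits a uniformly consistent one when a modulus of continuity is known.

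**Key words.** Locally stationary processes, Ergodic theorem, Kakeya maximal function, Kernel estimation, Strong consistency.

**Subject Classifications:** 60F15, 37A30, 62G07, 62G08, 62M10.

## 1 INTRODUCTION

For a stationary time series, strong consistency usually comes from Birkhoff's theorem, which needs ergodicity and no mixing rate. Local stationarity, due to Dahlhaus (1997), replaces the series by a triangular array $X_{i,n}$. In the time-domain versions of Dahlhaus and Subba Rao (2006), Zhou and Wu (2009) and Vogt (2012), $X_{i,n}$ is close to a stationary process $X_i(u)$ when $i/n$ is close to $u$. One speaks of *local ergodicity* when each of these stationary processes is ergodic.

Under this assumption, Dahlhaus et al. (2019, Theorem 2.7) proved global and local laws of large numbers in $L^1$. Stelzer and Ströh (2021) gave analogues in continuous time. Uniform or almost sure results have typically required quantitative dependence conditions: mixing in Vogt (2012), physical dependence in Zhang and Wu (2015), and decay of correlations in the quasistatic ergodic theorem of Stenlund (2016).

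Our starting point is the work of Bourhattas and Laïb (2024) on the tvNAR model

$$X_{i,n}=m(i/n,\mathbf X_{i-1,n})+U(i/n,\mathbf X_{i-1,n})\,\epsilon_i,\qquad \mathbf X_{i-1,n}=(X_{i-1,n},\dots,X_{i-d,n}).\tag{1.1}$$

Following the stationary theory of Laïb (2005), they propose to derive from local ergodicity the uniform almost sure (a.s.) convergence of kernel estimators of the local density, of $m$ and of $U^2$, with rates for the last two. This raises two questions. Is there an almost sure ergodic theorem for locally stationary arrays? And which statistical conclusions can local ergodicity support?

We answer the first question with a necessary and sufficient condition. For square integrable processes, the critical Hölder exponent of $u\mapsto X_0(u)$ in $L^2$ is $1/4$, half of the exponent in Kolmogorov's continuity criterion. For the second question, we prove consistency results for the density, the mean and the volatility, and show that the stronger conclusions known in the stationary case fail for every estimator.

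Section 2 contains the definitions, and Section 3 the estimators and the assumptions. The results are stated in Section 4. The positive ones are proved in Section 5, and the counterexamples are constructed in the two annexes.

## 2 LOCALLY STATIONARY AND LOCALLY ERGODIC PROCESSES

### 2.1 Definitions

Let $T$ be an invertible measure-preserving map of a probability space. An *ergodic family* is a family of random vectors $X_i(u)=X_0(u)\circ T^i$, $i\in\mathbb Z$, $u\in[0,1]$, such that $(X_i(u))_i$ is ergodic for every $u$. The approximations are thus jointly stationary. This is automatic when they are functions of the same i.i.d. innovations. The letter $C$ denotes finite constants that may change from line to line.

**Definition 2.1.** Let $\rho>0$. An array $(X_{i,n})$ is LSE($\rho$) if there is an ergodic family such that

$$\mathbb E|X_{i,n}-X_i(u)|^\rho\le C\big(|i/n-u|+1/n\big)^\rho,\qquad 1\le i\le n,\ u\in[0,1].\tag{2.1}$$

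It is *diagonal* if $X_{i,n}=X_i(i/n)$. An infinite set $\mathcal N\subset\mathbb N$ of sample sizes is *admissible* for the array if

(a) $\sum_{n\in\mathcal N}n^{-\rho}<\infty$, or

(b) the array is diagonal and $\rho>1/2$.

Condition (2.1) is that of Vogt (2012), and diagonal arrays are the form used by Zhou and Wu (2009). If $\rho>1$, then $\mathbb N$ is admissible.

### 2.2 Regularity in rescaled time

Comparing $X_i(u)$ and $X_i(v)$ with $X_{i,n}$, and letting $n\to\infty$ with $i/n\to v$, we obtain from (2.1)

$$\mathbb E|X_0(u)-X_0(v)|^\rho\le C|u-v|^\rho.\tag{2.2}$$

For $p\ge1$ and $0<\gamma\le p$ we also consider the condition

$$\mathrm H(p,\gamma):\qquad \mathbb E|X_0(u)|^p<\infty,\qquad \mathbb E|X_0(u)-X_0(v)|^p\le C|u-v|^\gamma\qquad(u,v\in[0,1]).$$

For a diagonal array, this is Assumption 2.1(S1) of Dahlhaus et al. (2019) with Hölder exponent $\gamma/p$.

## 3 KERNEL ESTIMATION OF THE DENSITY, THE MEAN AND THE VARIANCE

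We work in the following model, which contains (1.1):

$$Y_{i,n}=m(i/n,\mathbf X_{i-1,n})+U(i/n,\mathbf X_{i-1,n})\,\epsilon_i .\tag{3.1}$$

Here $\mathbf X_{i,n}\in\mathbb R^d$ and $\epsilon_i$ are adapted to a filtration $(\mathcal F_i)_{i\in\mathbb Z}$. The $\epsilon_i$ are identically distributed with mean zero and variance one, and $\epsilon_i$ is independent of $\mathcal F_{i-1}$. We fix compact cubes $S,S'\subset\mathbb R^d$ with $S$ in the interior of $S'$.

Let $\mathbf K$ be the product of $d+1$ copies of a kernel $K$, let $h=h_n$ be a bandwidth, and put $z_i=(i/n-u,\ \mathbf X_{i-1,n}-x)/h$. The density estimator is

$$f_n(u,x)=\frac1{nh^{d+1}}\sum_{i=1}^n\mathbf K(z_i).$$

For $\beta>0$, let $\Pi(z)$ be the vector of monomials of degree less than $\beta$ in $z\in\mathbb R^{d+1}$, with first entry $1$. For $j=1,2$ define

$$\Gamma_n(u,x)=\frac1{nh^{d+1}}\sum_{i=1}^n\mathbf K(z_i)\Pi(z_i)\Pi(z_i)^\top,\qquad m_n^{(j)}(u,x)=\Pi(0)^\top\Gamma_n(u,x)^{-1}\frac1{nh^{d+1}}\sum_{i=1}^n\mathbf K(z_i)\Pi(z_i)Y_{i,n}^j .$$

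Under ergodicity alone, a time window may contain no observation near $S$. We therefore move to the nearest usable window. Let $\lambda_n(u)=\min_{x\in S}\lambda_{\min}(\Gamma_n(u,x))$. Let $u^*$ be the point of $\{v\in[0,1]:\lambda_n(v)\ge1/\ln n\}$ nearest to $u$, taking the smaller one in case of a tie. Set

$$m_n(u,x)=m_n^{(1)}(u^*,x),\qquad U_n^2(u,x)=m_n^{(2)}(u^*,x)-m_n(u,x)^2 .$$

Both estimators are zero if no such point exists.

### 3.1 Notations and Assumptions

Write $a_n=(\ln n/(nh^{d+1}))^{1/2}$.

**Assumption (CD).** There are an integer $D\ge1$, an LSE($\rho$) array $(Z_{i,n})$ in some $\mathbb R^\kappa$, and a bounded continuous function $q$ on $\mathbb R^\kappa\times\mathbb R^d$, such that $q(Z_{i,n},\cdot)$ is a conditional density of $\mathbf X_{i-1,n}$ given $\mathcal F_{i-1-D}$. The *local density* is $f(u,x)=\mathbb E\,q(Z_0(u),x)$.

**Assumption (K).** $K$ is a Lipschitz probability density supported in $[-1,1]$.

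**Assumption (H).** $h\to0$ and $a_n\to0$.

**Assumption (S).** The functions $m$ and $U^2$ are Hölder of order $\beta$ on $[0,1]\times S'$, $\inf_{[0,1]\times S}f>0$, and $\mathbb E|\epsilon_1|^{2s}<\infty$ for some $s>(2\beta+d+1)/\beta$.

**Comments on the hypotheses.** Consider (1.1) with the usual conventions: $X_{i,n}=X_i(0)$ for $i\le0$, and $m,U$ are constant in $u$ for $u\le0$. Suppose that the array is LSE($\rho$), where the $X_i(u)$ are adapted stationary solutions of the equations frozen at $u$. Suppose also that $m,U$ are continuous, that $\inf U>0$, and that $\epsilon_1$ has a bounded continuous density. Then (CD) holds with $D=d$ and $Z_{i,n}=(i/n,1/n,\mathbf X_{i-1-d,n})$. The function $q$ is the product of $d$ one-step transition densities, and $f(u,\cdot)$ is the density of $\mathbf X_0(u)$. Neither $m$ nor $U$ has to be bounded.

## 4 MAIN RESULTS

### 4.1 The almost sure ergodic theorem

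**Theorem 4.1.** *Let $p\ge1$ and $0<\gamma\le p$. The convergence*

$$\frac1n\sum_{i=1}^nX_i(i/n)\longrightarrow\int_0^1\mathbb EX_0(u)\,du\qquad a.s.\tag{4.1}$$

*holds for every real ergodic family satisfying $\mathrm H(p,\gamma)$ if and only if*

$$\gamma>\max(1/2,\ 2-p)\qquad\text{or}\qquad p=\gamma=1.\tag{4.2}$$

*When (4.2) fails, there is a counterexample that is a causal function of i.i.d. innovations.*

The next theorem treats local averages and non-diagonal arrays. It allows arbitrarily small $\rho$, as Vogt's definition does.

**Theorem 4.2.** *Let $(X_{i,n})$ be LSE($\rho$) and let $\mathcal N$ be admissible. Let $g$ be a bounded continuous function with values in a separable Banach space, and put $\mu_g(u)=\mathbb Eg(X_0(u))$. Let $A$ be Lipschitz with support in $[-1,1]$, and let $h\to0$, $nh\to\infty$. Then a.s., as $n\to\infty$ in $\mathcal N$,*

$$\frac1n\sum_{i=1}^ng(X_{i,n})\to\int_0^1\mu_g(u)\,du,\tag{4.3}$$

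$$\int_0^1\Big\|\frac1{nh}\sum_{i=1}^nA\Big(\frac{i/n-u}h\Big)g(X_{i,n})-\mu_g(u)\int A\,\Big\|\,du\to0.\tag{4.4}$$

*Both admissibility conditions are sharp. If $\sum_{n\in\mathcal N}n^{-\rho}=\infty$, then (4.3) fails along $\mathcal N$ for some LSE($\rho$) array. If $\rho\le1/2$, it fails along $\mathbb N$ for some diagonal LSE($\rho$) array.*

### 4.2 Estimation of the density

In Theorems 4.3 and 4.5, limits are taken along a set that is admissible for $(Z_{i,n})$.

**Theorem 4.3.** *Under (CD), (K) and (H),*

$$\int_0^1\sup_{x\in S}|f_n(u,x)-f(u,x)|\,du\to0\qquad a.s.$$

*Suppose in addition that $f$ lies in a known compact set $\mathcal H\subset C([0,1]\times S)$. If $\tilde f_n\in\mathcal H$ minimizes the $L^1$ distance to $f_n$ up to $1/n$, then $\tilde f_n\to f$ uniformly a.s.*

The set $\mathcal H$ cannot be dispensed with. Let $\mathcal C$ be the class of arrays

$$X_{i,n}=\mu(i/n)+\xi_i+\zeta_i,\qquad 0\le i\le n,$$

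where $\mu\in C^\infty[0,1]$, $\xi$ is stationary and absolutely regular, and $\zeta$ is an independent i.i.d. $N(0,1)$ sequence. These arrays satisfy (CD) for every $\rho$, with $D=1$, $\mathcal F_i=\sigma(\xi;\zeta_j,j\le i)$ and $Z_{i,n}=X_{i-1,n}-\zeta_{i-1}$. Their local density $f(u,x)=\mathbb E\varphi(x-\mu(u)-\xi_0)$, where $\varphi$ is the normal density, is positive and $C^\infty$.

**Theorem 4.4.** *Let $\hat f_n(u)$ be arbitrary measurable functions of the $n$-th row. Let $u_0\in(0,1)$, and let $J$ be the set of rationals in a nondegenerate subinterval of $[0,1]$.*

*(i) For some member of $\mathcal C$, $\hat f_n(u_0)$ does not converge a.s. to $f(u_0,0)$.*

*(ii) For some member of $\mathcal C$, $\sup_{u\in J}|\hat f_n(u)-f(u,0)|$ does not tend to zero in probability.*

### 4.3 Estimation of the conditional mean and the volatility

**Theorem 4.5.** *Assume (CD), (K) and (S). Take $h=(\ln n/n)^{1/(2\beta+d+1)}$, so that $a_n=(\ln n/n)^{\beta/(2\beta+d+1)}$. Put*

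$$\mathcal E_n(u)=\sup_{x\in S}\big(|m_n(u,x)-m(u,x)|+|U_n^2(u,x)-U^2(u,x)|\big).$$

*There is a constant $C$ such that, a.s.,*

$$\sup_{u\in[0,1]}\mathcal E_n(u)\to0\qquad\text{and}\qquad \mathrm{Leb}\{u:\mathcal E_n(u)>Ca_n\}\to0 .$$

**Theorem 4.6.** *Let $u_0\in(0,1)$, let $r_n$ and $h_n$ be positive sequences tending to zero, and let $\hat m_n$ be arbitrary measurable functions of the $n$-th row. There is a model (1.1) with $d=1$, constant $U$ and bounded errors, which is LSE($\rho$) and satisfies (CD) and (S) for all $\rho$ and $\beta$ with $S=[-1/2,1/2]$, such that a.s.*

$$\limsup_n\frac{|\hat m_n-m(u_0,0)|}{r_n}=\infty,\qquad\text{and}\qquad f_n(u_0,\cdot)\equiv0\ \text{on } S\ \text{for infinitely many } n.$$

### Remarks on the main results and discussion

For $\gamma>1$, Kolmogorov's criterion gives continuous paths $u\mapsto X_0(u)$, and (4.1) follows from the vector-valued ergodic theorem. The substance of Theorem 4.1 is the range $\gamma<1$, where the paths may be unbounded on every interval. The points $(i,i/n)$, $i\le n$, lie on a segment whose slope depends on $n$. A supremum over $n$ is therefore a planar maximal function of Kakeya type (Córdoba, 1977). The exponent $1/2$ comes from the spacing $N^{-2}$ of fractions with denominators of order $N$. That arithmetic can obstruct a.s. convergence of Riemann sums goes back to Rudin (1964).

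In Theorem 4.5, $a_n$ is the uniform rate of Stone (1982) for functions of $d+1$ variables. The additional nonstationarity bias of Vogt (2012) and Bourhattas and Laïb (2024) does not appear. A tvNAR array is generally not diagonal, so for $\rho\le1$ the theorem covers it only along the subsequences in (a).

Moving averages of ergodic processes are known to diverge (Bellow et al., 1990). Theorem 4.4 goes further by excluding all estimators, including those with data-driven bandwidths. Its proof defeats the estimator in stages, as Bailey (1976) and Adams and Nobel (1998) did in other problems. Here the obstruction is due to time variation: if $\mu$ is known to be constant, the ordinary kernel estimator is strongly consistent. Known regularity was used to restore consistency for ergodic data by Yakowitz et al. (1999).

Finally, Bourhattas and Laïb (2024) also assume that $m$, $U$ and $1/U$ are bounded and that the error density is positive and continuous. These conditions give a uniform Doeblin minorization in $d$ steps, hence geometric mixing. Our counterexamples therefore do not contradict their statements. They do show that the last step of their Annex B, which deduces uniform convergence from ergodicity, needs more than ergodicity.

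## 5 PROOFS

### 5.1 Preliminary results

We use Birkhoff's theorem and the weak $L^1$ and strong $L^2$ bounds for the ergodic maximal function. We also use Mourier's theorem: averages of an integrable stationary ergodic sequence in a separable Banach space converge to the mean, a.s. and in $L^1$. All of these are in Krengel (1985). By taking differences of partial sums, the convergence statements apply to averages over $an<i\le bn$ for fixed $0\le a<b$.

For a family $G=(G(u))_{0<u\le1}$ of nonnegative random variables, put

$$\mathcal A_nG=\frac1n\sum_{i=1}^nG(i/n)\circ T^i .$$

The *$M$-cells* are the intervals $((j-1)/M,j/M]$, $1\le j\le M$. The proof of the next lemma adapts the Fourier proof of the planar Kakeya estimate (see Bourgain, 1991) to the spectral resolution of $T$.

**Lemma 5.1.** *If $G(u)=G_j$ on the $j$-th $M$-cell, then*

$$\mathbb E\sup_{n\ge4M}(\mathcal A_nG)^2\le C\ln(2M)\,\frac1M\sum_{j=1}^M\mathbb EG_j^2,$$

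*where $C$ is an absolute constant.*

*Proof.* Assume that the right side is finite. Write $e(x)=e^{2\pi\mathrm ix}$ and extend $G$ with period one. The Fejér kernel $F_M(v)=\sin^2(\pi Mv)/(M\sin^2\pi v)$ is nonnegative, and is at least $4M/\pi^2$ for $|v|\le1/(2M)$. Hence

$$\frac2{\pi^2}G(u)\le(G*F_M)(u)=\sum_{|k|<M}g_k\,e(ku),\qquad\text{with}\quad\sum_k\mathbb E|g_k|^2\le\frac1M\sum_j\mathbb EG_j^2\tag{5.1}$$

by Parseval's identity. Choose a nonnegative Schwartz function $\psi$, with $\psi\ge1$ on $[0,1]$, whose transform $\hat\psi(y)=\int\psi(v)e(yv)dv$ is supported in $[-1/2,1/2]$. For real $t\ge4M$ put

$$\phi_k(t)=\frac1t\sum_{i\in\mathbb Z}\psi(i/t)\,e(ki/t)\,g_k\circ T^i .$$

Since $\sum_i(1+i^2)^{-1}|g_k|\circ T^i<\infty$ a.s., this series is a.s. $C^1$ in $t$ and can be differentiated termwise. By positivity, $\mathcal A_nG\le\frac{\pi^2}2\sum_k\phi_k(n)$.

As $\psi(v)\le C/(1+v^2)$, the variable $\sup_t|\phi_0(t)|$ is at most a constant times the two-sided ergodic maximal function of $|g_0|$. Thus $\|\sup_t|\phi_0(t)|\|_2\le C\|g_0\|_2$.

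Let $\mathsf E$ be the spectral resolution, on $[-1/2,1/2)$, of the unitary operator $g\mapsto g\circ T$. Let $\sigma_k$ be the spectral measure of $g_k$. Poisson summation gives

$$\frac1t\sum_i\psi(i/t)\,e(ki/t+i\theta)=\sum_{\nu\in\mathbb Z}\hat\psi\big(k+t(\theta+\nu)\big)=\hat\psi(k+t\theta),$$

because $|k+t(\theta+\nu)|\ge t/2-M\ge1$ for $\nu\ne0$. Therefore

$$\phi_k(t)=\int\hat\psi(k+t\theta)\,\mathsf E(d\theta)g_k,\qquad t\phi_k'(t)=\int t\theta\,\hat\psi'(k+t\theta)\,\mathsf E(d\theta)g_k .$$

For fixed $t$, the multipliers belonging to different $k$ are nonzero on disjoint sets. So the $\phi_k(t)$ are orthogonal in $L^2$, and so are the $\phi_k'(t)$.

For $l\ge0$, let $\Phi_l$ and $s_l^2$ be the sums of $\phi_k$ and of $\mathbb E|g_k|^2$ over $2^l\le|k|<2^{l+1}$, $|k|<M$. For fixed $\theta$ and $k\neq0$, the set $\{t>0:|k+t\theta|\le1/2\}$ has $dt/t$-measure at most $2/|k|$, and $|t\theta|\le2|k|$ on this set. Using orthogonality and integrating against $\sigma_k$, we get

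$$\mathbb E\int_{4M}^\infty|\Phi_l(t)|^2\frac{dt}t\le C2^{-l}s_l^2,\qquad \mathbb E\int_{4M}^\infty|t\Phi_l'(t)|^2\frac{dt}t\le C2^ls_l^2 .$$

The first bound implies $\liminf_{t\to\infty}|\Phi_l(t)|=0$ a.s. Hence $\sup_t|\Phi_l|^2\le2\int_{4M}^\infty|\Phi_l\Phi_l'|\,dt$, and the Cauchy–Schwarz inequality gives $\mathbb E\sup_t|\Phi_l|^2\le Cs_l^2$. There are at most $\log_2(2M)$ blocks, so $(\sum_ls_l)^2\le\log_2(2M)\sum_ls_l^2$. The lemma now follows from (5.1). ■

**Lemma 5.2.** *Let $p\ge1$, $\bar p=\min(p,2)$ and $\lambda>0$. Suppose that $\mathbb EG(u)^p\le\eta$ for all $u$.*

*(i) If $G$ is constant on each $M$-cell, then*

$$\mathbb P\Big(\sup_{n\ge4M}\mathcal A_nG>\lambda\Big)\le C\lambda^{-p}\eta\,M^{2-\bar p}\ln(2M).$$

*(ii) Suppose that $G(u)$ runs through at most $R$ distinct random variables as $u$ runs through the fractions $i/n$, $4M\le n<8M$, of any one $M$-cell. Then*

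$$\mathbb P\Big(\max_{4M\le n<8M}\mathcal A_nG>\lambda\Big)\le C\lambda^{-p}\eta\,M^{2-\bar p}R^{\bar p-1}\ln(2M).$$

*Proof.* By scaling take $\lambda=1$, and put $R=1$ in case (i). Replacing a truncation of $G$, on each cell, by the maximum of its $R$ relevant values multiplies the bound on its second moment by at most $R$. Lemma 5.1 then applies.

If $p\ge2$, write $G\le\frac12+G'$ with $G'=G\,\mathbb I_{\{G>1/2\}}$. Then $\mathbb EG'(u)^2\le2^{p-2}\eta$, and Chebyshev's inequality gives both claims.

If $p<2$, write $G=G'+G''$ with $G'=G\,\mathbb I_{\{G\le M/R\}}$. Then

$$\mathbb EG'(u)^2\le(M/R)^{2-p}\eta,\qquad\mathbb EG''(u)\le(M/R)^{1-p}\eta .$$

The probability that one of the averages of $G'$ exceeds $1/2$ is at most $CR(M/R)^{2-p}\eta\ln(2M)$. For $G''$ the corresponding probability is at most $CM(M/R)^{1-p}\eta$. In case (i) this is the weak $L^1$ maximal inequality for $\sum_jG_j''$. In case (ii) it is Markov's inequality summed over the $4M$ values of $n$. Both bounds have the required form. ■

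Let $\delta(x,y)$ be either $|x-y|$ or $\min(1,|x-y|)$. Put $[u]_k=2^{-k}\lceil2^ku\rceil$ and $[u]_\infty=u$. Define $l(n)$ by $2^{l(n)+2}\le n<2^{l(n)+3}$, and set

$$\Delta_n(k,l)=\frac1n\sum_{i=1}^n\delta\big(X_i([i/n]_k),X_i([i/n]_l)\big).$$

**Proposition 5.3.** *Suppose that $\mathbb E\,\delta(X_0(u),X_0(v))^p\le C|u-v|^\gamma$. Then the following hold a.s.*

*(i) If $\gamma>2-\bar p$, then $\lim_k\limsup_n\Delta_n(k,l(n))=0$.*

*(ii) If (4.2) holds, then $\lim_k\limsup_n\Delta_n(k,\infty)=0$.*

*Proof.* (i) The family $G^k(u)=\delta(X_0([u]_k),X_0([u]_{k+1}))$ is constant on the $2^{k+1}$-cells, and $\mathbb EG^k(u)^p\le C2^{-k\gamma}$. By Lemma 5.2(i),

$$\mathbb P\Big(\sup_{n\ge2^{k+3}}\mathcal A_nG^k>k^{-2}\Big)\le Ck^{2p+1}2^{k(2-\bar p-\gamma)},$$

which is summable. Note that $j<l(n)$ implies $n\ge2^{j+3}$. Hence a.s., for all large $k$ and all $n$ with $l(n)>k$,

$$\Delta_n(k,l(n))\le\sum_{j=k}^{l(n)-1}\mathcal A_nG^j\le\sum_{j\ge k}j^{-2}.$$

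(ii) First let $\gamma>\max(1/2,2-p)$. By (i), it suffices to prove that $\Delta_n(l(n),\infty)\to0$ a.s. Fix $l$ and put $M=2^l$. We have

$$\delta(X_0([u]_l),X_0(u))\le\sum_{k=l}^{2l-1}G^k(u)+\delta(X_0([u]_{2l}),X_0(u)).$$

Give the last term the index $k=2l$. The term of index $k$ satisfies the hypothesis of Lemma 5.2(ii) with $\eta=C2^{-k\gamma}$ and $R=32\cdot2^{k-l}$. For the last term, this holds because an $M$-cell contains at most $32M$ of the relevant fractions. So the probability that one of the averages of this term, over $n$ with $l(n)=l$, exceeds $l^{-2}$ is at most

$$Cl^{2p+1}\,2^{\,l(2-\bar p)+(k-l)(\bar p-1)-k\gamma}.$$

The exponent is affine in $k$. It equals $l(2-\bar p-\gamma)$ at $k=l$ and $l(1-2\gamma)$ at $k=2l$. It is therefore at most $-cl$ for some $c>0$, and the probabilities are summable over $k$ and $l$. By the Borel–Cantelli lemma, $\Delta_n(l(n),\infty)\le(l(n)+1)/l(n)^2$ for all large $n$, a.s.

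Now let $p=\gamma=1$. Let $W_j$ be the supremum of $\delta(X_0(u),X_0(j2^{-k}))$ over the rationals $u$ of the $j$-th $2^k$-cell. Ordering any finite set of these rationals and using the triangle inequality, and then monotone convergence, gives $\mathbb EW_j\le C2^{-k}$. By Birkhoff's theorem,

$$\limsup_n\Delta_n(k,\infty)\le2^{-k}\sum_j\mathbb E(W_j\mid\mathcal I),$$

where $\mathcal I$ is the invariant $\sigma$-field. The right side has mean at most $C2^{-k}$, so it tends to zero a.s. ■

### 5.2 Proof of Theorem 4.1

We freeze $u$ on each dyadic cell, as in Dahlhaus et al. (2019). For fixed $k$, Birkhoff's theorem gives

$$\frac1n\sum_{i=1}^nX_i([i/n]_k)\to2^{-k}\sum_{j=1}^{2^k}\mathbb EX_0(j2^{-k})\qquad a.s.$$

The right side tends to $\int_0^1\mathbb EX_0(u)du$ as $k\to\infty$, since the mean is continuous. Under (4.2), Proposition 5.3(ii) with $\delta(x,y)=|x-y|$ now yields (4.1). Necessity is proved in Annex A. ■

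### 5.3 Proof of Theorem 4.2

Take $\delta(x,y)=\min(1,|x-y|)$. By (2.2), Proposition 5.3 applies with $p=2$ and $\gamma=\min(\rho,1)$. We claim that a.s.

$$\lim_k\limsup_{n\in\mathcal N}\frac1n\sum_{i=1}^n\delta\big(X_{i,n},X_i([i/n]_k)\big)=0.\tag{5.2}$$

In case (b), this is Proposition 5.3(ii). In case (a), put $\delta_{i,n}=\delta(X_{i,n},X_i([i/n]_{l(n)}))$. Since $2^{-l(n)}<8/n$, (2.1) gives $\mathbb P(\delta_{i,n}>\lambda)\le C(\lambda n)^{-\rho}$. As $\delta\le1$, Markov's inequality yields

$$\mathbb P\Big(\frac1n\sum_i\delta_{i,n}>2\lambda\Big)\le C\lambda^{-1-\rho}n^{-\rho}.$$

The Borel–Cantelli lemma and Proposition 5.3(i) then give (5.2).

By (2.2), $u\mapsto X_0(u)$ is continuous in probability. So $\mu_g$ is continuous and the laws of the $X_0(u)$ are tight. Given $\eta>0$, choose $R$ such that $\mathbb P(|X_0(u)|>R)\le\eta$ for all $u$. Uniform continuity of $g$ on bounded sets gives

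$$\|g(x)-g(y)\|\le\eta+C_\eta\,\delta(x,y)+2\|g\|_\infty\mathbb I_{\{|y|>R\}} .$$

Put $c_{i,n}=g(X_{i,n})-\mu_g(i/n)$ and $c^k_{i,n}=g(X_i([i/n]_k))-\mu_g([i/n]_k)$, both extended by zero outside $1\le i\le n$. From (5.2) and Birkhoff's theorem for the indicator,

$$\lim_k\limsup_{n\in\mathcal N}\frac1n\sum_i\|c_{i,n}-c^k_{i,n}\|=0\qquad a.s.\tag{5.3}$$

Mourier's theorem gives $n^{-1}\sum_ic^k_{i,n}\to0$ a.s. for each $k$. This proves (4.3).

For (4.4), put $w_i(u)=(nh)^{-1}A((i/n-u)/h)$. Then $\int|w_i(u)|du\le C/n$ and $\sum_i|w_i(u)-w_{i-1}(u)|\le C/(nh)$. Hence, for all $k$ and $L$,

$$\int_0^1\Big\|\sum_iw_i(u)c_{i,n}\Big\|du\le\frac Cn\sum_i\|c_{i,n}-c_{i,n}^k\|+\frac Cn\sum_i\Big\|\frac1L\sum_{j=1}^Lc^k_{i+j,n}\Big\|+\frac{CL}{nh}.$$

In the middle term, only $O(2^kL)$ windows cross the boundary of a cell. By Birkhoff's theorem this term converges a.s. to

$$C2^{-k}\sum_{r=1}^{2^k}\mathbb E\Big\|\frac1L\sum_{j=1}^Lg(X_j(r2^{-k}))-\mu_g(r2^{-k})\Big\|,$$

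which tends to zero as $L\to\infty$ by Mourier's theorem. Let $n$, then $L$, then $k$ tend to infinity, and use (5.3). The left side tends to zero a.s. Finally, $\sum_{i=1}^nw_i(u)\mu_g(i/n)\to\mu_g(u)\int A$ boundedly on $(0,1)$. This proves (4.4). Sharpness is proved in Annex A. ■

### 5.4 Proofs of Theorems 4.3 and 4.5

Let $A$ and $B$ be Lipschitz functions supported in $[-1,1]$ and $[-1,1]^d$. Put

$$H_i(u,x)=A\Big(\frac{i/n-u}h\Big)B\Big(\frac{\mathbf X_{i-1,n}-x}h\Big),\qquad\Psi_n=\frac1{nh^{d+1}}\sum_{i=1}^nH_i .$$

Unmarked suprema below are over $[0,1]\times S$. The martingale part of the next lemma follows the method of Laïb (2005) and Bourhattas and Laïb (2024).

**Lemma 5.4.** *Assume (CD) and (H).*

*(i) Almost surely, $\sup|\Psi_n|\le C$ for large $n$, and along an admissible set*

$$\int_0^1\sup_{x\in S}\Big|\Psi_n(u,x)-f(u,x)\int A\int B\Big|\,du\to0 .$$

*(ii) Let $\eta_i$ be $\epsilon_i$ or $\epsilon_i^2-1$. Suppose that $\mathbb E|\eta_1|^s<\infty$ and $n^{1/s}a_n=O(1)$ for some $s\ge2$. If the $v_{i,n}$ are uniformly bounded and $\mathcal F_{i-1}$-measurable, then a.s., for large $n$,*

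$$\sup\Big|\frac1{nh^{d+1}}\sum_iH_iv_{i,n}\eta_i\Big|\le Ca_n .$$

*Proof.* Freedman's (1975) inequality states that a martingale sum $W$, with increments bounded by $b$ and total conditional variance $V$, satisfies

$$\mathbb P(|W|\ge y,\ V\le v)\le2\exp\{-y^2/(2v+2by)\}.$$

For $v=Cnh^{d+1}$, $b\le C/a_n$ and $y=\Lambda a_nnh^{d+1}$ with $\Lambda\ge1$, the bound is at most $2n^{-c\Lambda}$. For large $\Lambda$, it remains summable after a union bound over a grid of mesh $n^{-4}$ in $[0,1]\times S$. All normalized sums below are Lipschitz in $(u,x)$ with constant $O(n^3)$. Passing from the grid to the supremum thus costs $O(1/n)=O(a_n)$.

(i) Split $\sum_i\{H_i-\mathbb E(H_i\mid\mathcal F_{i-1-D})\}$ into $D$ martingales according to $i$ modulo $D$. The increments are bounded, $O(nh)$ of them are nonzero, and their conditional variances are $O(h^d)$ because $q$ is bounded. Hence a.s. $\sup|\Psi_n-\bar\Psi_n|\le Ca_n$ for large $n$, where

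$$\bar\Psi_n(u,x)=\int B(y)\,\frac1{nh}\sum_iA\Big(\frac{i/n-u}h\Big)q(Z_{i,n},x+hy)\,dy .$$

The functions $\bar\Psi_n$ are uniformly bounded. Apply (4.4) to $g(z)=q(z,\cdot)\in C(S')$, and use the uniform continuity of $f$ on $[0,1]\times S'$. This gives (i).

(ii) Almost surely $\max_{i\le n}|\eta_i|\le n^{1/s}$ for large $n$, so we may truncate $\eta_i$ at this level. The truncated variable has mean $O(n^{1/s-1})=O(a_n)$. By (i) for $|A|$ and $|B|$, centring it changes the normalized sum by $O(a_n)$. What remains is a martingale with increments bounded by $Cn^{1/s}\le C/a_n$ and with $V\le C\sum_iH_i^2$. By (i) for $A^2$ and $B^2$, a.s. $V\le Cnh^{d+1}$ for all $(u,x)$ and all large $n$. Freedman's inequality completes the proof. ■

**Proof of Theorem 4.3.** The first assertion is Lemma 5.4(i). For the second, $\|\tilde f_n-f\|_1\le2\|f_n-f\|_1+1/n\to0$. The $L^1$ and uniform topologies coincide on the compact set $\mathcal H$. ■

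**Proof of Theorem 4.5.** The matrix $\Gamma=\int\mathbf K\,\Pi\,\Pi^\top$ is positive definite, and each entry of $\Gamma_n$ has the form $\Psi_n$. Put $\lambda_0=\frac12\lambda_{\min}(\Gamma)\inf_{[0,1]\times S} f$ and $E_n=\{u:\lambda_n(u)<\lambda_0\}$. Lemma 5.4(i) and Markov's inequality for Lebesgue measure give $\mathrm{Leb}(E_n)\to0$ a.s.

We have $Y=m+U\epsilon$ and $Y^2=(m^2+U^2)+2mU\epsilon+U^2(\epsilon^2-1)$. For large $n$, only covariates in $S'$ receive weight. On $[0,1]\times S'$ the coefficients of $\epsilon$ and $\epsilon^2-1$ are bounded, and $m$ and $m^2+U^2$ are Hölder of order $\beta$. The local fits reproduce polynomials of degree less than $\beta$, and the Taylor remainders are $O(h^\beta)=O(a_n)$. By (S), Lemma 5.4(ii) applies to the three noise terms. Hence a.s., for large $n$ and all $u$ with $\lambda_n(u)>0$,

$$\sup_{x\in S}\Big(|m_n^{(1)}-m|+|m_n^{(2)}-m^2-U^2|\Big)(u,x)\le\frac{Ca_n}{\lambda_n(u)} .$$

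For large $n$ and $u\notin E_n$ we have $u^*=u$, so $\mathcal E_n(u)\le Ca_n$. For any $u$, the open interval between $u$ and $u^*$ lies in $E_n$, so $|u-u^*|\le\mathrm{Leb}(E_n)$. Moreover $\mathcal E_n(u^*)\le Ca_n\ln n\to0$. The uniform continuity of $m$ and $U^2$ now gives $\sup_u\mathcal E_n(u)\to0$. ■

## 6 ANNEX A (SHARPNESS OF THEOREMS 4.1 AND 4.2)

If (4.2) fails, then either $\gamma\le1/2$, or $\gamma\le2-p$ and $\gamma<1$. The first two examples cover these cases. Both are causal functions of i.i.d. sequences, and hence ergodic families.

• **The case $\gamma\le1/2$.** For each $N=2^k$, $k\ge3$, take i.i.d. triples $(\eta_i^N,Q_i^N,W_i^N)_{i\in\mathbb Z}$ with independent components:

- $\eta_i^N$ is Bernoulli with mean $1/N$;
- $Q_i^N$ is uniform on $\{N+1,\dots,2N\}$;
- $W_i^N$ is uniform on $[0,w_N]$, where $w_N=1/(10N^2)$.

The sequences for different $N$ are independent, and $T$ is the shift. Let $(Q^N,W^N)$ be the values at the last index $i\le0$ with $\eta_i^N=1$. Let $B_N$ be the set of points within distance $W^N$ of a fraction $a/Q^N$ with $\gcd(a,Q^N)=1$. Define $X_0(u)$ as the indicator of $u\in\bigcup_NB_N$.

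Distinct fractions with denominators at most $2N$ differ by at least $1/(4N^2)>2w_N$. So a given $u$ is within $w_N$ of at most one of them, say $y$. The event $u\in B_N$ forces $Q^N$ to be the reduced denominator of $y$. If also $v\notin B_N$, then $|u-y|\le W^N<|v-y|$. Consequently

$$\mathbb P(u\in B_N)\le\frac1N,\qquad\mathbb P(u\in B_N,\ v\notin B_N)\le\min\Big(\frac1N,\ 10N|u-v|\Big).$$

Summing over dyadic $N$ gives $\mathbb EX_0(u)\le1/4$ and $\mathbb P(X_0(u)\ne X_0(v))\le C|u-v|^{1/2}$. Thus $\mathrm H(p,\gamma)$ holds for all $p\ge1$ and $\gamma\le1/2$, and the diagonal array is LSE($\rho$) for all $\rho\le1/2$.

Consider the event that $Q^N$ is prime and $\eta_1^N=\dots=\eta_{2N}^N=0$. By Chebyshev's estimate, $(N,2N]$ contains at least $cN/\ln N$ primes. So this event has probability at least $c'/k$. These events are independent, and therefore infinitely many of them occur a.s. When one occurs, $n=Q^N$ satisfies $X_i(i/n)=1$ for all $1\le i<n$. Hence

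$$\limsup_n\frac1n\sum_{i=1}^nX_i(i/n)=1\quad a.s.,\qquad\text{whereas}\qquad\int_0^1\mathbb EX_0(u)\,du\le\frac14 .$$

So (4.1) fails, and so does (4.3) with $g(x)=\min(1,|x|)$.

• **The case $\gamma\le2-p$ and $\gamma<1$.** Let $(Z_i,V_i)$ be i.i.d. with independent components, where $\mathbb P(Z_i>z)=1/z$ for $z\ge1$ and $V_i$ is uniform on $[0,1]$. Put

$$X_i(u)=Z_i\,\mathbb I_{\{|u-V_i|\le1/Z_i\}} .$$

Since $p<2$, we have $\mathbb EX_0(u)^p\le2\mathbb EZ_0^{p-1}<\infty$. With $t=|u-v|$,

$$\mathbb E|X_0(u)-X_0(v)|^p\le\int_1^\infty z^{p-2}\min(2t,4/z)\,dz .$$

This is $O(t^{2-p})$ if $p>1$, and $O(t\ln(e/t))$ if $p=1$. So $\mathrm H(p,\gamma)$ holds.

Fix $\Lambda\ge4$. For given $i$, the intervals $(i/n-1/(2\Lambda i),\,i/n]$, $i<n\le2i$, are disjoint subsets of $[0,1]$ with total length $1/(2\Lambda)$. The event that $V_i$ lies in one of them and that $\Lambda i<Z_i\le2\Lambda i$ has probability $1/(4\Lambda^2i)$. By independence, it occurs for infinitely many $i$, a.s. When it occurs, $X_i(i/n)/n\ge\Lambda/2$ for some $n>i$. As $\Lambda$ is arbitrary, the averages in (4.1) are a.s. unbounded.

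• **The case $\sum_{n\in\mathcal N}n^{-\rho}=\infty$.** Take $X_i(u)=0$ and $X_{i,n}=\mathbb I_{E_n}$, where the events $E_n$ are independent and $\mathbb P(E_n)=n^{-\rho}$. Then (2.1) holds. Almost surely, infinitely many rows with $n\in\mathcal N$ consist only of ones, so (4.3) fails. ■

## 7 ANNEX B (PROOFS OF THEOREMS 4.4 AND 4.6)

**Proof of Theorem 4.4.** Let $b$ be a $C^\infty$ function with $0\le b\le3$, equal to $3$ on $[-1,1]$ and supported in $[-2,2]$. For $k\ge1$, let $w_k=2^{-k-4}$, and let the $\mathcal P_k$ be independent unit-rate Poisson processes on $\mathbb R$. Put

$$B_k(t)=\sum_{y\in\mathcal P_k}b\Big(\frac{t-y}{w_k}\Big),\qquad\xi_i^k=\sum_{j\le k}B_j(i\alpha_j),\qquad\xi_i=\sum_{j\ge1}B_j(i\alpha_j),$$

where the $\alpha_j>0$ will be chosen. Each $B_k$ is stationary with $C^\infty$ paths, and

$$\mathbb P(B_k\not\equiv0\text{ on }[0,t])\le t+4w_k.\tag{7.1}$$

So $\xi_i$ is a.s. a finite sum, and $\mathbb P(\xi_0=0)\ge3/4$.

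The expected number of Poisson points that can affect both $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge r}$ is at most $\sum_k(4w_k-r\alpha_k)_+$, which tends to zero as $r\to\infty$. Deleting these points makes the two sequences independent. Hence $\xi$ is absolutely regular, and so is each $\xi^k$.

For the member $\xi+\zeta$ of $\mathcal C$, which has $\mu=0$, we have $f(u,0)\ge\frac34\varphi(0)>0.29$. On the other hand, a member with noise $\xi^{k-1}+\zeta$ and $\mu(u)\ge3$ has $f(u,0)\le\varphi(3)<0.01$. The key observation is that, given $B_k$, the $n$-th row of $\xi^k+\zeta$ is the $n$-th row of the member with noise $\xi^{k-1}+\zeta$ and trend $\mu(u)=B_k(n\alpha_ku)$.

(i) We may assume that $\hat f_n(u_0)\to f(u_0,0)$ in probability throughout $\mathcal C$, since otherwise there is nothing to prove. Suppose that $\alpha_1,\dots,\alpha_{k-1}$ have been chosen. For the data $B_k(ti/n)+\xi_i^{k-1}+\zeta_i$, $0\le i\le n$, put

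$$\pi_n(t)=\mathbb P\big(B_k(tu_0)\ge3,\ \hat f_n(u_0)>0.1\big).$$

Conditioning on $B_k$ and using dominated convergence, we see that $\pi_n(t)\to0$ for every $t>0$.

Choose $t_k$ so large that, with probability at least $1-1/k$, some $y\in\mathcal P_k$ satisfies $[y-w_k,y+w_k]\subset[u_0,u_0t_k]$. On this event, if $\alpha\le w_k$, at least $w_k/\alpha$ integers $n$ satisfy $n\alpha\in[1,t_k]$ and $B_k(n\alpha u_0)\ge3$. Taking $\alpha_k=\alpha$, Markov's inequality gives, for the data $\xi^k+\zeta$,

$$\mathbb P\big(\hat f_n(u_0)>0.1\text{ whenever }n\alpha\in[1,t_k]\big)\le\frac1k+\frac{\Theta(\alpha)}{w_k},\qquad\Theta(\alpha)=\alpha\sum_{n:\,n\alpha\in[1,t_k]}\pi_n(n\alpha).$$

The substitution $t=n\alpha$ and dominated convergence give

$$\int_a^{2a}\Theta(\alpha)\frac{d\alpha}\alpha=\int_1^{t_k}\sum_{t/(2a)\le n\le t/a}\frac{\pi_n(t)}n\,dt\longrightarrow0\qquad(a\to0).$$

So there are arbitrarily small $\alpha$ with $\Theta(\alpha)\le w_k/k$. Choose such an $\alpha_k$, subject also to

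$$\alpha_k\le w_k,\qquad\alpha_k\,t_j/\alpha_j\le w_k\quad(j<k).\tag{7.2}$$

By (7.1) and (7.2), $\xi_i=\xi_i^k$ for all $0\le i\le t_k/\alpha_k$, except with probability at most $\sum_{j>k}5w_j=5w_k$. For the data $\xi+\zeta$, there is therefore, with probability at least $1-2/k-5w_k$, an $n\ge1/\alpha_k$ with $\hat f_n(u_0)\le0.1$. Letting $k\to\infty$ gives $\liminf_n\hat f_n(u_0)\le0.1<f(u_0,0)$ a.s.

(ii) Assume uniform consistency in probability throughout $\mathcal C$. At stage $k$, choose $t_k$ so large that, with probability at least $1-1/k$, $B_k(t_ku)\ge3$ for some $u\in J$. Conditioning on $B_k$ shows that, for all large $n$, the data with trend $B_k(t_k\,\cdot)$ and noise $\xi^{k-1}+\zeta$ give $\inf_J\hat f_n\le0.1$ with probability at least $1-2/k$. Choose such an $n=n_k\ge k$ for which $\alpha_k=t_k/n_k$ satisfies (7.2). For the data $\xi+\zeta$ we then obtain $\mathbb P(\inf_J\hat f_{n_k}\le0.1)\to1$, a contradiction. ■

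**Proof of Theorem 4.6.** Choose integers $4\le L_1<L_2<\dots$ such that

$$r_n\le2^{-k^2}k^{-3}\quad\text{and}\quad h_n\le4^{-k}\qquad\text{for }n\ge L_k/2 .$$

Let $\tau$ equal $L_k$ with probability $2^{-k}/L_k$, $k\ge1$, and equal $3$ otherwise. Then $\mathbb E\tau\le4$. Let $U=6^{-1/2}$, and let $e_i=U\epsilon_i$ have density $(1-|x|)_+$. For $j\ge2$, choose $t_j\in[-1,1]$ with $\mathbb P(e_0\le t_j)=\mathbb P(\tau>j+1\mid\tau>j)$. Given a $C^\infty$ function $\theta$ with $|\theta|\le1$, define

$$m(u,x)=\begin{cases}10+\theta(u),&x<5,\\ 20,&5\le x<15,\\ 10(j+1)\,\mathbb I_{\{x\le10j+t_j\}},&10j-5\le x<10j+5,\ j\ge2.\end{cases}$$

Let $R_{i+1}=R_i+1$ if $R_i\le1$ or $e_i\le t_{R_i}$, and let $R_{i+1}=0$ otherwise. The chain $(R_i,e_i)$ regenerates when $R_i=0$, and its cycle lengths are distributed as $\tau$. Take its stationary version, which is ergodic and does not depend on $\theta$. Put

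$$X_i(u)=10R_i+e_i+\theta(u)\,\mathbb I_{\{R_i=1\}} .$$

Then $X_{i,n}=X_i(i/n)$ solves (1.1) and is LSE($\rho$) for all $\rho$. Assumption (CD) holds with $D=1$ and $Z_{i,n}=X_{i-1,n}-e_{i-1}$. On $S$ we have $f(u,x)=(1-|x|)/\mathbb E\tau$. So (S) holds for every $\beta$, with $S'=[-1,1]$.

Let $n_k$ be the least $n\ge L_k/2$ such that $R_{i-1},R_i\ge2$ whenever $|i/n-u_0|\le4^{-k}$. We claim that a.s. $n_k<\infty$ for all large $k$. Except with probability at most $e^{-k}$, one of the first $k2^kL_k$ complete cycles after time $0$ has length $L_k$. By the Borel–Cantelli lemma and the strong law, a.s. for all large $k$ there is thus a cycle of length $L_k$ within $[1,5k2^kL_k]$. Let $c$ be its midpoint and take $n=\lceil c/u_0\rceil$. Then $n\ge L_k/2$, and $|i/n-u_0|\le4^{-k}$ implies $|i-c|\le1+Ck2^{-k}L_k$. For large $k$, both $i-1$ and $i$ lie in the middle half of the cycle. This proves the claim.

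In row $n_k$, every covariate in the time window of $u_0$ is at least $19$. Hence $f_{n_k}(u_0,\cdot)\equiv0$ on $S$.

Now let $\chi$ be a $C^\infty$ function supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$. Let the $\sigma_k$ be i.i.d. uniform on $[-1,1]$ and independent of the chain. Put

$$\theta(u)=\sum_{k\ge1}\sigma_k2^{-k^2}\chi\big(4^k(u-u_0)\big).$$

This function is $C^\infty$ and bounded by one. Neither $n_k$ nor, when $n_k<\infty$, the $n_k$-th row depends on $\sigma_k$. But $m(u_0,0)=10+\sum_j\sigma_j2^{-j^2}$. Conditioning on everything except $\sigma_k$ therefore gives

$$\mathbb P\big(n_k<\infty,\ |\hat m_{n_k}-m(u_0,0)|\le2^{-k^2}k^{-2}\big)\le k^{-2}.$$

By the Borel–Cantelli lemma, a.s. $|\hat m_{n_k}-m(u_0,0)|>k\,r_{n_k}$ for all large $k$. By Fubini's theorem, this holds a.s. for some fixed sequence $(\sigma_k)$, which defines the required model. ■
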